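# A Short Proof of Sidney's Decomposition Theorem for Linear Ordering Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider jobs with positive processing times, nonnegative weights, and precedence constraints, to be sequenced on one machine so that the total weighted completion time is minimal. Correa and Schulz (2005) extended Sidney's decomposition theorem to the linear ordering programs of Potts and of Chudak and Hochbaum, both integer and relaxed. In each of these four programs, an initial set of maximum weight-to-time ratio comes first in some optimal solution. It comes first in every optimal solution if no initial set properly containing it has the same ratio. We give a short, self-contained proof of this theorem. After a shift of the weights, the objective function has one term per job, and moving the set to the front makes no term worse.

*Key words:* scheduling; precedence constraints; Sidney decomposition; linear ordering; linear programming relaxation

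**1. Introduction.** In the problem $1|\text{prec}|\sum w_jC_j$, each job $j$ of a finite set $N$ has a processing time $p_j>0$ and a weight $w_j\ge 0$. A strict partial order $P$ on $N$ is also given. The jobs are to be run one after another, with $i$ before $j$ whenever $(i,j)\in P$, and the cost of a schedule is the weighted sum of the completion times $C_j$. When $P$ is empty, it is optimal to sort the jobs by nonincreasing ratio $w_j/p_j$ (Smith [15]). The general problem is strongly NP-hard (Lawler [7], Lenstra and Rinnooy Kan [8]).

Sidney [14] carried the ratio rule over from jobs to sets: among the sets that can begin a schedule, any one of largest ratio begins an optimal schedule. See Lenstra and Shmoys [9] for a textbook account. Chekuri and Motwani [2] and Margot et al. [10] derived 2-approximation algorithms from the resulting decomposition, and Goemans and Williamson [6] explained their analysis geometrically. Fokkink et al. [5] extended Sidney's theorem to orderings with submodular costs and supermodular weights.

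Correa and Schulz [4, Theorem 3.1] showed that Sidney's theorem also holds for the formulation of Potts [12], for the weaker program of Chudak and Hochbaum [3], and for their linear relaxations. The feasible points of these programs need not be schedules, so the result does not follow directly from theorems on orderings. Ambühl and Mastrolilli [1] later proved that the two integer programs have the same optimal value. Paes Leme and Shmoys [11] used the weaker program in a primal-dual analysis of series-parallel instances.

The only earlier proof of the full theorem that we know is the original one. It moves an amount $\varepsilon$ across the cut defined by the set and checks that feasibility survives. It then bounds gains and losses with a lemma on ratios, cancels the two bounds by double counting, and repeats the step up to $O(|N|^2)$ times. Our proof needs no iteration and no balancing of gains against losses.

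For schedules, the idea is as follows. Let $S$ be the set in question and $\lambda$ its ratio. Subtracting $\lambda p_j$ from each weight changes the cost of all schedules by the same constant. After this shift, each job wants the set of jobs ahead of it to be as heavy as possible, and $S$ is a heaviest candidate. Moving $S$ to the front replaces each of these sets by its intersection or its union with $S$, and neither operation loses weight. For fractional solutions, intersection and union become minimum and maximum.

The ingredients are familiar. Moving $S$ to the front is Sidney's exchange, and it is also where the iteration in [4] ends. Our feasibility check adapts the one in [4], where the monotonicity behind (3) below is used as well. The weights $w_j-\lambda p_j$ are standard in computing the decomposition [5, 10], and the invariance of the optimum under this shift reflects the equation of the scheduling polytope (Queyranne [13]). Decomposition into level sets is a standard tool for order polytopes (Stanley [16]). Comparing a union with an intersection is the usual way to show that sets of maximum ratio form a lattice; see [5, Lemma 1]. Our contribution is to write the objective function in a form to which this comparison applies one job at a time.

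We fix notation in §2 and prove the theorem in §3.1. In §3.2 we read off two bounds from the same proof. None of our proofs relies on a cited result.

**2. Definitions and preliminaries.** For $v\in\mathbb R^N$ and $A\subseteq N$, let $v(A):=\sum_{j\in A}v_j$. For nonempty $A$, let $\rho(A):=w(A)/p(A)$. A set $I\subseteq N$ is *initial* if it contains all predecessors of its members. A nonempty initial set is *$\rho$-maximal* if no nonempty initial set has a larger ratio.

The fractional versions of the initial sets are the points of the order polytope
$$Q:=\{x\in[0,1]^N:\ x_i\ge x_j\text{ for all }(i,j)\in P\}.$$
This polytope contains the incidence vector of every initial set. It is closed under the componentwise minimum $\wedge$ and maximum $\vee$, and every level set $\{j:x_j>t\}$ of a point $x\in Q$ is initial.

Potts' formulation has a variable $\delta_{ij}$ for each ordered pair of distinct jobs, which indicates whether $i$ runs before $j$:

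$$
\begin{aligned}
\text{[P]}\qquad \min\quad & c(\delta):=\sum_{j}p_jw_j+\sum_{i\ne j}p_iw_j\delta_{ij} && && \text{(1a)}\\
\text{s.t.}\quad & \delta_{ij}+\delta_{ji}=1 && \text{for distinct } i,j, && \text{(1b)}\\
& \delta_{ik}+\delta_{kj}+\delta_{ji}\ge 1 && \text{for distinct } i,j,k, && \text{(1c)}\\
& \delta_{ij}=1 && \text{for } (i,j)\in P, && \text{(1d)}\\
& \delta_{ij}\in\{0,1\} && \text{for distinct } i,j. && \text{(1e)}
\end{aligned}
$$

The program [CH] of Chudak and Hochbaum imposes the triangle inequality (1c) only when $(i,j)\in P$. Since $\delta_{ji}=0$ in that case, the inequality reads
$$\delta_{ik}+\delta_{kj}\ge 1\qquad\text{for }(i,j)\in P,\ k\notin\{i,j\}.\tag{2}$$
Relaxing (1e) to $0\le\delta_{ij}\le1$ gives [P-LP] and [CH-LP]. Throughout, [X] denotes any one of these four programs. Its feasible region is compact and contains every feasible schedule, so an optimal solution exists. We say that $\delta$ *puts $S$ first* if $\delta_{ij}=1$ for all $i\in S$ and $j\notin S$.

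We add the constants $\delta_{kk}:=1/2$, so that (1b) also holds for $i=j$. The column $\delta^k:=(\delta_{jk})_{j\in N}$ then records to what extent each job is ahead of $k$. Every feasible solution of [X] satisfies
$$\delta^k\in Q\qquad\text{for all }k\in N.\tag{3}$$
Indeed, let $(i,j)\in P$. For $k\notin\{i,j\}$, (2) gives $\delta_{ik}\ge 1-\delta_{kj}=\delta_{jk}$. For $k=i$ and $k=j$, the inequality $\delta_{ik}\ge\delta_{jk}$ reads $1/2\ge0$ and $1\ge 1/2$, respectively.

**3. Linear ordering programs.**

**3.1. The decomposition theorem.**

THEOREM 3.1 (CORREA AND SCHULZ [4]). *Let $S$ be a $\rho$-maximal initial set, and let* [X] *be any of* [P], [CH], [P-LP], *and* [CH-LP]. *Then some optimal solution of* [X] *puts $S$ first. If no initial set $T\supsetneq S$ has $\rho(T)=\rho(S)$, then every optimal solution of* [X] *puts $S$ first.*

PROOF. Let $u:=w-\rho(S)p$, and let $s$ be the incidence vector of $S$. By the choice of $S$, we have $u\cdot s=0$ and $u(I)\le0$ for every initial set $I$. Hence
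$$u\cdot x=\int_0^1u(\{j:x_j>t\})\,dt\le 0\qquad\text{for all }x\in Q.\tag{4}$$

Let $\delta$ be feasible for [X]. By (1b), $\sum_{j,k}p_jp_k\delta_{jk}=p(N)^2/2$, and so
$$c(\delta)=\tfrac12\,p\cdot w+\sum_{j,k}p_kw_j(1-\delta_{jk})=K-\sum_k p_k\,(u\cdot\delta^k),\tag{5}$$
where $K:=\tfrac12\,p\cdot w+p(N)w(N)-\tfrac12\rho(S)p(N)^2$ does not depend on $\delta$.

Move $S$ to the front: obtain $\bar\delta$ from $\delta$ by setting $\bar\delta_{ij}:=1$ and $\bar\delta_{ji}:=0$ for all $i\in S$, $j\notin S$. This preserves (1b), the bounds, and integrality. It preserves (1d) because $S$ is initial. A triangle on one side of the cut is unchanged, and any other triangle has an arc leaving $S$, which now has value 1. Thus $\bar\delta$ is feasible for [X].

The new columns are $\bar\delta^k=\delta^k\wedge s$ for $k\in S$ and $\bar\delta^k=\delta^k\vee s$ for $k\notin S$. The minimum and the maximum of two vectors add up to their sum, and $u\cdot s=0$, so
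$$u\cdot\delta^k=u\cdot(\delta^k\wedge s)+u\cdot(\delta^k\vee s).\tag{6}$$
Both terms on the right are nonpositive by (3) and (4), and one of them is $u\cdot\bar\delta^k$. Therefore $u\cdot\bar\delta^k\ge u\cdot\delta^k$ for every $k$, and (5) gives $c(\bar\delta)\le c(\delta)$. Taking $\delta$ optimal proves the first assertion.

If $\delta$ is optimal, then $u\cdot\bar\delta^k=u\cdot\delta^k$ for every $k$. For $k\in S$, this means $u\cdot(\delta^k\vee s)=0$ by (6). The support $T$ of $\delta^k\vee s$ is its level set for all small $t\ge0$, so (4) forces $u(T)=0$. Thus $T$ is an initial set with $T\supseteq S$ and $\rho(T)=\rho(S)$. Under the additional hypothesis, $T=S$. Hence $\delta_{jk}=0$ for all $j\notin S$ and $k\in S$; that is, $\delta$ puts $S$ first. □

A *Sidney decomposition* is an ordered partition $(S_1,\dots,S_q)$ of $N$ in which each $S_a$ is a $\rho$-maximal initial set of the instance induced by $S_a\cup\dots\cup S_q$. It is *reduced* if each $S_a$ is inclusionwise maximal with this property.

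COROLLARY 3.1 (SIDNEY [14], CORREA AND SCHULZ [4]). *For any Sidney decomposition, some optimal solution of* [X] *has $\delta_{ij}=1$ for all $i\in S_a$ and $j\in S_b$ with $a<b$. If the decomposition is reduced, then every optimal solution has this property.*

PROOF. Suppose that $\delta$ satisfies (1b) and puts $S_1$ first. By the feasibility argument above, $\delta$ is feasible exactly when its restrictions to $S_1$ and to $N\setminus S_1$ are feasible for the induced instances. Its cost is the sum of their costs and the constant $p(S_1)w(N\setminus S_1)$. So if $\delta$ is optimal, its restriction to $N\setminus S_1$ is optimal and can be exchanged for any other optimal solution of that instance. Both claims now follow from Theorem 3.1 by induction on $q$. □

The algorithm of Chudak and Hochbaum [3] sorts the jobs by $C_j:=p_j+\sum_{i\ne j}p_i\delta_{ij}$, where $\delta$ is optimal for [CH-LP]. If $\delta$ puts a set $U$ first, then $C_i\le p(U)<C_j$ for $i\in U$ and $j\notin U$. The algorithm therefore follows the reduced Sidney decomposition, as was observed in [4].

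**3.2. Two bounds.** The first bound is the form of [4, Lemma 3.2] for [CH-LP]. The proof given there relies on the half-integrality of basic solutions, which we do not need.

COROLLARY 3.2. *If $N$ is $\rho$-maximal, then every feasible solution $\delta$ of* [X] *satisfies*
$$c(\delta)\ge\tfrac12\,p(N)w(N)+\tfrac12\sum_jp_jw_j.$$

PROOF. For $S=N$, the right-hand side equals $K$. By (3), (4), and (5), $c(\delta)\ge K$. □

The second bound quantifies the last assertion of Theorem 3.1.

COROLLARY 3.3. *Let $S\ne N$ be a $\rho$-maximal initial set, and let $\mu$ be the largest ratio of a nonempty initial set of the instance induced by $N\setminus S$. If $c^*$ is the optimal value of* [X], *then every feasible solution $\delta$ of* [X] *satisfies*
$$c(\delta)-c^*\ge(\rho(S)-\mu)\sum_{k\in S}\sum_{j\notin S}p_kp_j\delta_{jk}.$$

PROOF. Every initial set $I\supseteq S$ has $u(I)=u(I\setminus S)\le-(\rho(S)-\mu)\,p(I\setminus S)$. Let $k\in S$. Integrating this inequality over the level sets of $\delta^k\vee s$ and using (6), we obtain
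$$u\cdot\bar\delta^k-u\cdot\delta^k=-u\cdot(\delta^k\vee s)\ge(\rho(S)-\mu)\sum_{j\notin S}p_j\delta_{jk}.$$
For $k\notin S$, we have already shown that $u\cdot\bar\delta^k-u\cdot\delta^k\ge0$. The claim follows from (5) and $c(\bar\delta)\ge c^*$. □

**References**

[1] Ambühl, C., M. Mastrolilli. 2009. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica* **53** 488–503.

[2] Chekuri, C., R. Motwani. 1999. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Appl. Math.* **98** 29–38.

[3] Chudak, F. A., D. S. Hochbaum. 1999. A half-integral linear programming relaxation for scheduling precedence-constrained jobs on a single machine. *Oper. Res. Lett.* **25** 199–204.

[4] Correa, J. R., A. S. Schulz. 2005. Single-machine scheduling with precedence constraints. *Math. Oper. Res.* **30** 1005–1021.

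[5] Fokkink, R., T. Lidbetter, L. A. Végh. 2019. On submodular search and machine scheduling. *Math. Oper. Res.* **44** 1431–1449. arXiv:1607.07598.

[6] Goemans, M. X., D. P. Williamson. 2000. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM J. Discrete Math.* **13** 281–294.

[7] Lawler, E. L. 1978. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Ann. Discrete Math.* **2** 75–90.

[8] Lenstra, J. K., A. H. G. Rinnooy Kan. 1978. Complexity of scheduling under precedence constraints. *Oper. Res.* **26** 22–35.

[9] Lenstra, J. K., D. B. Shmoys. 2020. *Elements of Scheduling*. arXiv:2001.06005.

[10] Margot, F., M. Queyranne, Y. Wang. 2003. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Oper. Res.* **51** 981–992.

[11] Paes Leme, R., D. B. Shmoys. A simpler primal-dual proof of Lawler's algorithm. Manuscript, https://www.renatoppl.com/papers/paesleme_shmoys_scheduling.pdf.

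[12] Potts, C. N. 1980. An algorithm for the single machine sequencing problem with precedence constraints. *Math. Programming Stud.* **13** 78–87.

[13] Queyranne, M. 1993. Structure of a simple scheduling polyhedron. *Math. Programming* **58** 263–285.

[14] Sidney, J. B. 1975. Decomposition algorithms for single machine scheduling with precedence relations and deferral costs. *Oper. Res.* **23** 283–298.

[15] Smith, W. E. 1956. Various optimizers for single-stage production. *Naval Res. Logist. Quart.* **3** 59–66.

[16] Stanley, R. P. 1986. Two poset polytopes. *Discrete Comput. Geom.* **1** 9–23.
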